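# Latent CRP-Trees: Limits of phylogenetic association tests from sequence data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests of association between a binary trait and a phylogeny are usually applied to trees estimated from sequences. We determine how weak an association can be detected from the sequences under the CRP-Tree model of Zhang, Preising, Schumer and Palacios, in which $\alpha=1$ means no association. We assume $N$ tips, Kingman branch lengths, infinite-sites mutation at rate $1\le\theta=o(N/\log N)$, bounded $\alpha$, and a trait frequency bounded away from 0 and 1. No test has nontrivial power when $(\alpha-1)^2\theta\log(N/\theta)\to0$. When this quantity tends to infinity, a permutation test on haplotype counts is consistent.

We then show that the procedure proposed with the model, the posterior distribution of p-values, can need polynomially more mutations. For a balanced trait, fixed $\alpha>1$ and $\theta=N^\beta$ with $0\le\beta<1$, it fails if $\beta<\min\{1/2,(7-\alpha)/8\}$ and succeeds if the inequality is reversed. The haplotype test is consistent already at $\beta=0$.

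## 1 Introduction

A phylogenetic association test asks whether related samples tend to share a trait, such as host species or location. The phylogeny is rarely known. In a densely sampled outbreak, for example, many genomes are identical, and the data do not resolve the tree that joins them. It is therefore important to know how much evidence of association the sequences contain, and whether the tests in use recover it.

Slatkin and Maddison (1989) test association on a given tree through its parsimony score. The BaTS method of Parker et al. (2008) summarizes such a statistic over a posterior sample of trees. Zhang et al. (2023) introduce the CRP-Tree model, in which a new lineage prefers a parent of its own type by a factor $\alpha$, and derive two permutation p-values, $p_S$ and $p_T$. For a latent tree, they compute a p-value on each posterior tree and report the resulting distribution, with its mean and median. They assess this procedure by simulation. Another class of tests uses no tree (Hudson et al., 1992; Hudson, 2000).

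The posterior distribution of a p-value is a *fuzzy p-value* in the sense of Thompson and Geyer (2007). Kuk and Xu (2009) show that imputing latent data in this way reduces the efficiency of a score test by the ratio of observed to complete information. That result does not determine the information in a sample of sequences, nor the power against a fixed alternative when the ratio vanishes. Limits of coalescent inference have been studied for population sizes (Johndrow and Palacios, 2019). We know of none for trait association from sequences.

In this article we answer both questions for the CRP-Tree model with Kingman branch lengths and infinite-sites mutation. Let $\alpha$ be bounded, let the trait frequency be bounded away from 0 and 1, and let $1\le\theta=o(N/\log N)$. The number of haplotypes is then close to
$$\kappa=\theta\log(N/\theta).$$

1. **The detection boundary is $\alpha-1\asymp\kappa^{-1/2}$** (Theorem 5). The lower bound applies to every test. It follows from an information inequality that allows any branch lengths independent of the colored ranked tree (Theorem 3).
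2. **Posterior p-values have a different threshold** (Theorem 8). For fixed $\alpha>1$, a convergent trait frequency and $\theta=N^\beta$, we find the critical exponent $\beta^*$. Below it, the posterior distribution of $p_S$ is asymptotically uniform, although the association is detectable with probability tending to one. For a balanced trait, $\beta^*=\min\{1/2,(7-\alpha)/8\}$.

Section 2 collects the inequalities we use, and Section 3 describes the model. Section 4 proves the lower bound, and Section 5 gives a test that attains it. Section 6 treats posterior p-values, and Section 7 discusses extensions. Two calculations are deferred to the Appendix.

## 2 Preliminaries

There are $B$ blue and $N-B$ red tips. We put $p=B/N$, $q=1-p$ and $\varepsilon=\alpha-1$. Throughout,
$$p_0\le p\le 1-p_0,\qquad 1\le\alpha\le\alpha_0,$$
where $p_0>0$ and $\alpha_0$ are fixed. Positive constants $c,C$ depend only on $p_0,\alpha_0$. Limits are taken as $N\to\infty$, and "w.h.p." means with probability tending to one. We use the following standard facts.

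**(P1) Entropy inequality.** $E_PX\le \mathrm{KL}(P\|Q)+\log E_Qe^X$. Hence, if $E_Qe^{tX}\le e^{vt^2}$ for all $t\ge0$, then $E_PX\le2\sqrt{v\,\mathrm{KL}}$ and $E_PX_+\le2\sqrt{v(\mathrm{KL}+1)}$.

**(P2) Negative association.** Indicators sampled with or without replacement are negatively associated, as are increasing functions of disjoint groups of them (Joag-Dev and Proschan, 1983). Negatively associated $X_i\in[0,1]$ satisfy
$$E\exp\sum_ia_i(X_i-EX_i)\le\exp(\|a\|^2/4).$$
To see this, separate the two signs of $a_i$ by Cauchy–Schwarz and apply Hoeffding's lemma.

**(P3) Logarithmic Sobolev inequality.** For $f\ge0$ let $\mathrm{Ent}f=E[f\log f]-Ef\log Ef$. Always $\mathrm{Ent}f\ge\mathrm{Var}\sqrt f$. If $f$ is a function of independent Bernoulli$(p)$ variables, then
$$\rho\,\mathrm{Ent}f\le\sum_iE\,\mathrm{Var}_i\sqrt f.$$
Here $\mathrm{Var}_i$ is the variance in coordinate $i$, and $\rho=(q-p)/\log(q/p)\in[c,1/2]$, with $\rho=1/2$ at $p=q$ (Diaconis and Saloff-Coste, 1996).

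**(P4) Random transpositions.** Let $f$ depend on independent uniform permutations of disjoint sets $h$ of sizes $n_h$, and let $f^{ij}$ be its value after exchanging $i$ and $j$. The spectral gap of Diaconis and Shahshahani (1981) gives
$$\mathrm{Var}f\le\sum_h\frac1{4n_h}\sum_{i,j\in h}E(f^{ij}-f)^2.$$

**(P5) Dubins–Savage inequality (1965).** A square-integrable martingale $\mathcal M$ started at zero, with predictable variation $\langle\mathcal M\rangle$, satisfies $P(\mathcal M_n\ge a\langle\mathcal M\rangle_n+b)\le1/(1+ab)$ for $a,b>0$.

## 3 The CRP-Tree model with mutations

The data are generated as follows.

1. Order the $N$ colors uniformly at random and start with one lineage. When there are $k$ lineages, the next one splits from a parent chosen with weight $\alpha$ if it has the same color and weight 1 otherwise. The parent keeps its color.
2. Call the period with $k$ lineages *level $k$*. During level $k$ there are $m_k$ mutations, each on a uniformly chosen lineage and at a new site. The vector $m=(m_2,\dots,m_N)$ is independent of step 1, and its law does not depend on $\alpha$.
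3. Observe the sequence and color of each tip, listed in random order.

Step 1 is the CRP-Tree. With independent colors, its attachment rule is that of the community weighted recursive tree of Bhamidi et al. (2022). In the **coalescent case**, the $m_k$ are independent and geometric on $\{0,1,\dots\}$ with means $\theta/(k-1)$. This corresponds to Kingman branch lengths and mutation at rate $\theta/2$.

### 3.1 Haplotypes as an urn model

Encode a color by $\xi=q$ for blue and $\xi=-p$ for red. A *class* $h$ consists of all current lineages with a given sequence. Let $n_h$ be its size, $y_h=\sum_{i\in h}\xi_i$ and $x_h=y_h/n_h$. Sums over $h$ run over the $K$ nonempty classes. Define
$$Y=\sum_hy_h,\qquad V=\sum_hn_hx_h^2,\qquad U=\sum_hU_h,\qquad U_h=\frac1{n_h-1}\sum_{i\ne j\in h}\xi_i\xi_j,$$
where pairs are ordered and $U_h=0$ for singletons. We write $K_k$, $V_k$, and so on for values at the end of level $k$.

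We have $U_h=n_hx_h^2-s_h$, where $s_h\in[0,1]$ is the unbiased sample variance of the class, or $x_h^2$ for a singleton. Also $n_hx_h^2+s_h\ge n_h^{-1}\sum_{i\in h}\xi_i^2\ge p_0^2$. Therefore
$$V-K\le U\le V,\qquad 2V\ge U+p_0^2K.\tag{1}$$

Each *step* is a mutation or a birth. A mutation moves a uniformly chosen lineage to a new class. The birth that ends level $k<N$ adds color $\xi$ to class $h$ with probability
$$\frac{n_h}k\,\pi(\xi)\,(1+g),\qquad g=\gamma(\xi)(x_h-\bar x),\qquad \bar x=Y/k,\tag{2}$$
where $\pi(q)=p-Y/(N-k)$, $\pi(-p)=1-\pi(q)$, and
$$\gamma(q)=\frac{\varepsilon}{1+\varepsilon(p+\bar x)},\qquad\gamma(-p)=-\frac{\varepsilon}{1+\varepsilon(q-\bar x)}.$$
Note that $|g|\le\varepsilon$ and $1/\alpha\le1+g\le\alpha$, and that
$$\sum_{h,\xi}\frac{n_h}k\pi(\xi)g^2\le\frac{\varepsilon^2V}k.\tag{3}$$

Put $\lambda_k=\sum_\xi\pi(\xi)\gamma(\xi)\xi$ and $u_k=\sum_\xi\pi(\xi)\gamma(\xi)$. When $Y=0$ these equal
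$$\lambda=\frac{pq\,\varepsilon(2+\varepsilon)}{(1+\varepsilon p)(1+\varepsilon q)}\in[0,1),\qquad u=\frac{\varepsilon(p-q)}{(1+\varepsilon p)(1+\varepsilon q)}.\tag{4}$$
In general $|\lambda_k-\lambda|+|u_k-u|\le C\varepsilon e_k$, where $e_k=|Y|/k+|Y|/(N-k)$. We have $EY^2=pqk(N-k)/(N-1)$. This formula, and Hoeffding's bound for the first $k$ and the last $N-k$ colors, give for each $\delta>0$
$$E\Big[\frac{Y^2}k+\frac{Y^2}{N-k}\Big]\le1,\qquad\sum_{k<N}\frac{(kEe_k^2)^{1/2}}k\le C\log N,\qquad\sum_{k<N}P(e_k>\delta)\le C_\delta.\tag{5}$$

### 3.2 Properties

The number of classes never decreases and $K_j\le j$. Hence at all times
$$K\le\bar K:=\min_{1\le j\le N}\Big(j+\sum_{k>j}m_k\Big).$$
We also need to control small classes. Put $j_0=\lceil20\alpha_0\theta\rceil$, let $\nu_h$ count the lineages that have left $h$ by mutation at levels above $j_0$, and let $J=\sum_h(1+\nu_h)^2/n_h$. By Cauchy–Schwarz,
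$$\sum_h(1+\nu_h)|x_h|\le\sqrt{VJ}.\tag{6}$$

**Lemma 1.** *Consider the coalescent case with $1\le\theta=o(N)$.*

*(a) $E\bar K\le C\kappa$. If $k\le N$ and $k/\theta\to\infty$, then $K_k/(\theta\log(k/\theta))\to1$ in probability.*

*(b) $EJ_k\le C\theta$ for all $k$.*

**Proposition 2.** *In the coalescent case, fix $\alpha$, let $p$ converge, and let $\theta=N^\beta$ with $0\le\beta<1$. With $\lambda$ evaluated at the limit of $p$, put*
$$\tau=\beta+(1-\beta)(2\lambda-1)_+.$$
*Then $V_N+K_N\le N^{\tau+o_P(1)}$. If $\lambda>1/2$, then also $V_N\ge N^{\tau-o_P(1)}$.*

Both proofs are in the Appendix. The change at $\lambda=1/2$ is the one familiar from Friedman's urn (Freedman, 1965).

## 4 A lower bound for all tests

Number the classes in order of creation. The *skeleton* is the list of classes in which the steps so far took place, and the *table* is the current vector $(y_h)$. Given $m$, the skeleton determines the class sizes and the mutations that each class carries. The data can thus be generated from the final skeleton and table without knowing $\alpha$.

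**Theorem 3.** *There is $\varepsilon_0=\varepsilon_0(p_0)>0$ with the following property. For $\varepsilon\le\varepsilon_0$, every fixed $m$ and every step, the divergence $D=\mathrm{KL}(P_\alpha\|P_1)$ of the pair (skeleton, table) satisfies*
$$D\le C\varepsilon^2(1+\varepsilon^2\log N)\,\bar K.$$
*For random $m$, the divergence of the data satisfies the same bound with $E\bar K$ in place of $\bar K$.*

Summing (3) over the births would give a bound of order $\varepsilon^2\bar K\log N$. We gain the logarithm because later births dilute the evidence left by earlier ones. Balancing entropy production against dissipation is in the spirit of Yau (1991).

*Proof.* Steps 1–3 treat independent colors that are blue with probability $p$, so that $\pi(q)=p$ in (2). Step 4 returns to fixed $B$.

**Step 1: decomposition.** Under $\alpha=1$ the colors are independent of the tree and the mutations. Given the skeleton, the table therefore has a product law $Q$ of centered binomials. Let $f$ be the density with respect to $Q$ of its conditional law under $\alpha$, and write $E_f$ for expectation under $fQ$. The chain rule gives $D=G+H$, where $G$ is the divergence of the skeleton and $H=E_\alpha\mathrm{Ent}_Qf$.

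With independent standard normal $Z_h$, (P2) gives
$$E_Qe^{V/2}=E\exp\sum_hZ_hy_h/\sqrt{n_h}\le Ee^{\|Z\|^2/4}\le2^{\bar K/2}.\tag{7}$$
Hence $E_fV\le2\,\mathrm{Ent}f+\bar K$ by (P1).

A mutation has the same transition kernel under both hypotheses, and it chooses class $h$ with probability $n_h/k$ whatever the table. It therefore leaves $G$ unchanged and does not increase $H$.

**Step 2: the table.** Consider a birth at level $k$, given the skeleton. Let $\mathcal K_a$ be the kernel (2) with $g$ replaced by $ag$. For $\varepsilon\le1/2$ and $a\in\{0,1,2\}$ it is a probability kernel. Let $\mathcal E_a$ be the divergence of the pair (chosen class, new table) under $fQ$ and $\mathcal K_a$, relative to $Q$ and $\mathcal K_0$. Since $\mathcal K_1=(\mathcal K_0+\mathcal K_2)/2$, convexity gives $\mathcal E_1\le(\mathcal E_0+\mathcal E_2)/2$. The chain rule, the bound $\mathrm{KL}\le\chi^2$ and (3) give
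$$\mathcal E_2\le\mathrm{Ent}f+\frac{4\varepsilon^2}k(2\,\mathrm{Ent}f+\bar K).\tag{8}$$

Under $\mathcal K_0$, the new density is the null conditional expectation of $f$ given the chosen class and the new table. Thus $\mathrm{Ent}f-\mathcal E_0$ is the expected conditional entropy of $f$. By (P3) it is at least the expected conditional variance of $\sqrt f$.

Suppose the chosen class had size $n$ and now has $j$ blue members. Its old blue count was $j-1$ with probability $j/(n+1)$, and $j$ otherwise. Moreover,
$$\binom{n+1}jp^jq^{n+1-j}\frac{j(n+1-j)}{(n+1)^2}=\frac n{n+1}\,pq\binom{n-1}{j-1}p^{j-1}q^{n-j}.$$
Regard $f$ as a function of the $k$ individual colors. By this identity, the expected conditional variance for class $h$ equals $(n_h+1)^{-1}\sum_{i\in h}E_Q\mathrm{Var}_i\sqrt f$. Averaging with weights $n_h/k$ and using (P3),
$$\mathrm{Ent}f-\mathcal E_0\ge\frac1{2k}\sum_{i=1}^kE_Q\mathrm{Var}_i\sqrt f\ge\frac\rho{2k}\mathrm{Ent}f.\tag{9}$$

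Primes denote values after the birth. We have $G'+H'=G+E_\alpha\mathcal E_1$ and $G'\ge G$. If $\varepsilon^2\le\rho/32$, then (8) and (9) yield
$$H'\le\Big(1-\frac\rho{8k}\Big)H+\frac{2\varepsilon^2\bar K}k.$$
Initially $H=0$, so $H\le16\varepsilon^2\bar K/\rho$ at every step.

**Step 3: the skeleton.** Put $z_h=\sqrt{n_h}(x_h-\bar x)$. Given the skeleton, the birth falls in $h$ with probability $(n_h/k)(1+E_f[u_k(x_h-\bar x)])$. Hence
$$G'-G\le k^{-1}E_\alpha\|E_f[u_kz]\|^2.$$
Here $u_k$ depends only on $Y$, and $|u_k|\le\varepsilon$. Under $Q$ and given $Y$, the colors are uniformly arranged and have mean $\bar x$. For every unit vector $a$, (P2) therefore gives $E_Q\exp(tu_k\langle a,z\rangle)\le e^{\varepsilon^2t^2/4}$. By (P1), $\|E_f[u_kz]\|^2\le\varepsilon^2\mathrm{Ent}f$. Thus $G'-G\le\varepsilon^2H/k$, and $G\le C\varepsilon^4\bar K\log N$. This proves the bound for independent colors.

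**Step 4: fixed $B$.** At level $k$, the number $b$ of blue lineages has the same law under both hypotheses. So $D$ is the average over $b$ of a nonnegative conditional divergence, which is the same for independent colors and for fixed $B$. For $k\le N/2$, the ratio of the hypergeometric to the binomial probability of $b$ is
$$\frac{P(\mathrm{Bin}(N-k,p)=B-b)}{P(\mathrm{Bin}(N,p)=B)}\le C.$$
The bound therefore holds through level $\lfloor N/2\rfloor$.

Inequality (7) also holds without replacement, so $E_\alpha V\le2D+\bar K$. By (3), each remaining birth gives $D'\le D+\varepsilon^2(2D+\bar K)/k$, and mutations do not increase $D$. Since $\sum_{\lfloor N/2\rfloor\le k<N}1/k\le C$, the bound persists to the end. Averaging over $m$ and applying data processing proves the last claim. ∎

## 5 A haplotype association test

We reject for large values of the final $U$, calibrated by permuting the tip colors. The test is exactly valid under $\alpha=1$, and it uses only the table of haplotypes against colors. The statistic is a centered version of the nearest-neighbor statistic of Hudson (2000), restricted to identical sequences.

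**Proposition 4.** *In the coalescent case, let $1\le\theta=o(N/\log N)$ and $\varepsilon^2\kappa\to\infty$. Then $U_N\ge c\varepsilon\kappa$ w.h.p.*

*Proof.* We write $\Delta$ for the change in one step and $E_*$ for expectation given $m$ and the past.

**Births.** Adding $\xi$ to $h$ gives $\Delta U=(2\xi y_h-U_h)/n_h$. By (2),
$$kE_*\Delta U=-U-\frac{2Y^2}{N-k}+\sum_h\big[n_hx_h^2(2\lambda_k-u_kx_h)+u_kx_hs_h\big]-\frac{2\lambda_kY^2}k+u_k\bar xU.$$
For $x\in[-p,q]$ we have $(p-q)x\le pq$. Hence (4) gives $2\lambda-ux\ge4c_1\varepsilon$, for a constant $c_1$ with $c_1\varepsilon\le1/2$. Using (6),
$$kE_*\Delta U\ge-U+4c_1\varepsilon V-C\varepsilon\sqrt{VJ}-C\varepsilon e_k(V+K)-C\Big(\frac{Y^2}k+\frac{Y^2}{N-k}\Big).$$
Apply $2V\ge U+p_0^2K$ to half of the positive term, and use $C\sqrt{VJ}\le c_1V+C'J$. The term with $e_k$ can be absorbed when $e_k$ is at most a small constant $c_3$. Otherwise we use $V+K\le2k$. This gives
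$$kE_*\Delta U\ge-(1-c_1\varepsilon)U+c_2\varepsilon(V+K)-R_k,\tag{10}$$
where
$$R_k=C\Big(\varepsilon J+k\mathbf 1\{e_k>c_3\}+\frac{Y^2}k+\frac{Y^2}{N-k}\Big).$$
Also $|\Delta U|\le3|x_h|+1/n_h$, so $E_*(\Delta U)^2\le C(V+K)/k$.

**Mutations.** Removing a uniform member from a class of size at least three preserves the expected pair average $U_h/n_h$. A class of size two loses all of $U_h$. Writing $U^{(2)}=\sum_{h:n_h=2}U_h$, we get
$$kE_*\Delta U=-U-U^{(2)}.\tag{11}$$
A mutation changes $V$ by at most 1, so $|\Delta U|\le C$.

**Summation.** Index the steps by $t$, with levels $k_t$. Put $\delta_t=(1-c_1\varepsilon)/k_t$ for a birth, $\delta_t=1/k_t$ for a mutation, and $\omega_t=\prod_{s>t}(1-\delta_s)$. These weights depend only on $m$, and the factors from births alone give $\omega_t\le\sqrt{2k_t/N}$. Iterating (10) and (11),
$$U_N\ge c_2\varepsilon\Lambda-\sum_{\rm births}\frac{\omega_tR_{k_t}}{k_t}-\sum_{\rm mutations}\frac{\omega_tU^{(2)}_+}{k_t}+\mathcal M,\qquad\Lambda=\sum_{\rm births}\frac{\omega_t(V+K)}{k_t}.\tag{12}$$
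Each summand is evaluated just before its step, and $\mathcal M=\sum_t\omega_t(\Delta U-E_*\Delta U)$ is a martingale given $m$. We bound the four terms in turn.

W.h.p. at most $N$ mutations occur at levels $k\ge N/2$, and then $\omega_t\ge c$ at these levels. Lemma 1(a) gives $\Lambda\ge c\kappa$ w.h.p.

By (5) and Lemma 1(b), the sum involving $R_k$ has expectation at most $C(\varepsilon\theta+1)=o(\varepsilon\kappa)$.

For the third term, write $\sigma_i=\xi_i+p\in\{0,1\}$, so that $\xi_i\xi_j=\sigma_i\sigma_j-p(\sigma_i+\sigma_j)+p^2$. Under $\alpha=1$ this product has negative mean, and the classes of size two are disjoint. Hence (P2) and Cauchy–Schwarz give $E_1[e^{tU^{(2)}}\mid m]\le e^{C\bar Kt^2}$ for $t\ge0$. If $\varepsilon^2\log N\le1$, then (P1) and Theorem 3 give, at every step,
$$E_\alpha[U_+^{(2)}\mid m]\le C\big(\sqrt{\bar K}+\varepsilon\bar K\sqrt{\log N}\big)=O_P(\varepsilon\kappa\sqrt{\log N}).$$
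If $\varepsilon^2\log N>1$, the same bound follows from $U^{(2)}\le2\bar K$.

The sum of $\omega_t/k_t$ over mutations at levels $k\le\theta$ is at most $\sqrt{2\theta/N}$, because the mutation factors telescope. Over higher levels its expectation is at most $\sum_{k>\theta}2\theta k^{-2}\sqrt{2k/N}\le C\sqrt{\theta/N}$. The third term is therefore $O_P(\varepsilon\kappa\sqrt{\theta\log N/N})=o_P(\varepsilon\kappa)$.

Finally,
$$\langle\mathcal M\rangle\le C\Lambda+C\sum_kkm_k/N=C\Lambda+O_P(\theta).$$
Apply (P5) to $-\mathcal M$ with $a=c_2\varepsilon/(2C)$ and $b=\sqrt\kappa$. Since $ab\to\infty$ and $b=o(\varepsilon\kappa)$, we get $\mathcal M\ge-c_2\varepsilon\Lambda/2-o_P(\varepsilon\kappa)$ w.h.p. Substituting in (12) completes the proof. ∎

**Theorem 5 (Detection boundary).** *Consider the coalescent case with $1\le\theta=o(N/\log N)$, and let $\kappa=\theta\log(N/\theta)$.*

*(a) If $(\alpha-1)^2\kappa\to0$, the total variation distance between the laws of the data under $\alpha$ and under $1$ tends to zero. The power of every test exceeds its size by at most $o(1)$.*

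*(b) If $(\alpha-1)^2\kappa\to\infty$, the permutation p-value of $U$ tends to zero in probability.*

*Proof.* (a) Since $\kappa\ge\log N$ for large $N$, Theorem 3 and Lemma 1(a) bound the divergence by $C\varepsilon^2\kappa(1+\varepsilon^2\kappa)\to0$. Apply Pinsker's inequality.

(b) Under a uniform permutation of the colors, $EU\le0$ and $Ey_h^2\le n_h$. Changing one color in $h$ changes $U_h$ by at most $4(|x_h|+1/n_h)$. By (P4), applied to the set of all tips, $\mathrm{Var}\,U\le CK_N$. By Chebyshev's inequality and Proposition 4, the p-value is w.h.p. at most $CK_N/U_N^2=O_P(1/(\varepsilon^2\kappa))$. ∎

## 6 Testing in the Bayesian framework

### 6.1 The CRP-Tree p-values

Fix a rooted binary tree, and choose the right child of each internal node by an independent fair coin. Let $\ell(v)$ be the right-most tip below $v$. Each non-root internal node, with children $v_1,v_2$, defines an *attachment* $\{\ell(v_1),\ell(v_2)\}$. Let $A$ be the adjacency matrix of these $N-2$ pairs, with row sums $d_i$, and let $\bar A=EA$.

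For a coloring $\xi$, let $S(A,\xi)$ count the attachments of equal color, and let $\mu(\xi)=E_AS(A,\xi)$. Without Monte Carlo error, the p-values of Zhang et al. are
$$p_S=P(\mu(\xi')\ge\mu(\xi)\mid\xi),\qquad p_T=P(S(A',\xi')\ge S(A,\xi)\mid\xi),$$
where $A'$ is an independent copy of $A$ and $\xi'$ is an independent uniform arrangement of the colors.

A pair has different colors exactly when $(\xi_i-\xi_j)^2=1$. Also $\xi_i^2=pq+(q-p)\xi_i$ and $\sum_i\xi_i=0$. Up to the additive constant $(N-2)(1-2pq)$, we thus have $S=F_A(\xi)$ and $\mu=F_{\bar A}(\xi)$, where
$$F_M(\xi)=\xi^{\mathsf T}M\xi+(p-q)\sum_i\big((M\mathbf 1)_i-2\big)\xi_i.$$

**Lemma 6.** *The following hold for every tree with $N\ge3$ tips.*

*(a) $P(d_i\ge l)\le2^{1-l}$, $Ed_i\le2$ and $\sum_i(2-Ed_i)=4$.*

*(b) $E(\sum_i(d_i-2)a_i)^2\le C\|a\|^2$ for every vector $a$, and $\mathrm{Var}_AS(A,\xi)\le CN$.*

*(c) $\sum_{i,j}A_{ij}^2\ge cN$ and $\sum_{i,j}\bar A_{ij}^2\ge cN$.*

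*(d) The expected number of attachments between the two sides of any edge is at most 2.*

*Proof.* (a) A tip is the right-most tip of its $l$th ancestor with probability $2^{-l}$, and $\sum_id_i=2N-4$.

(b) Changing the coin at $v$ changes $\ell$ at some number $b_v$ of nodes. We have $P(b_v\ge l)\le2^{1-l}$, and $b_v$ depends only on coins above $v$. The change in $S$ is at most $b_v$. The change in $\sum_id_ia_i$ is at most $b_v(|a_{\ell(v_1)}|+|a_{\ell(v_2)}|)$. Since $\sum_vEa_{\ell(v)}^2\le2\|a\|^2$, the Efron–Stein inequality gives both variance bounds. By (a), the mean of $\sum_i(d_i-2)a_i$ is at most $4\|a\|$ in absolute value.

(c) The first sum is $2(N-2)$. If the path from $i$ to $j$ avoids the root and has $l$ edges, then $\bar A_{ij}=2^{2-l}$, a weight of the form used by Pauplin (2000). In a planar drawing, the $N-1$ paths between consecutive tips have total length at most $4(N-1)$. At least half of them have length at most 8, and only one contains the root. This proves the claim for large $N$. For bounded $N$, a cherry suffices.

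(d) Such an attachment occurs at the $l$th node above the edge with probability at most $2^{1-l}$. ∎

**Lemma 7.** *Fix a partition of the tips into $K$ classes and a table with statistic $V$. Let $\xi$ be uniformly arranged within each class. There is a coupling with independent colors $\xi^*$, each blue with probability $p$, such that $E\|\xi-\xi^*\|^2\le2\sqrt{N(V+K)}$ and*
$$E\big|\xi^{\mathsf T}M\xi-\xi^{*\mathsf T}M\xi^*\big|\le CL\big(V+K+(N(V+K))^{1/4}\big)$$
*for every symmetric nonnegative matrix $M$ with zero diagonal and row sums at most $L$.*

*Proof.* Draw independent binomial blue counts for $\xi^*$, and let $V^*$ be their statistic, so that $EV^*\le K$. Order each class uniformly at random and, in both colorings, color an initial segment blue. With $\delta=\xi-\xi^*$,
$$\|\delta\|^2=\sum_h|y_h-y_h^*|\le\sqrt{NV}+\sqrt{NV^*}.$$
This gives the first bound.

Now condition on the counts. For distinct tips $i\in h$ and $j\in h'$,
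$$E\xi_i\xi_j=\begin{cases}x_hx_{h'},&h\ne h',\\ U_h/n_h=x_h^2-s_h/n_h,&h=h'.\end{cases}\tag{13}$$
The operator norm of $M$ is at most $L$, so $|E\xi^{\mathsf T}M\xi|\le L(V+K)$. The same holds for $\xi^*$ with $V^*$.

The difference of the two forms is $\delta^{\mathsf T}M(\xi+\xi^*)$. Exchanging $i$ and $j$ changes it by at most
$$4L(|\delta_i|+|\delta_j|)+2(|(M\delta)_i|+|(M\delta)_j|).$$
By (P4), its conditional variance is at most $CL^2\|\delta\|^2$. Averaging over the counts gives the result. ∎

### 6.2 The threshold for posterior p-values

A *tree sampler* $\Pi$ assigns to the sequences a distribution on rooted binary trees, without using the colors. It is *symmetric* if this distribution is invariant under permutations of tips with identical sequences. It is *compatible* if, in every sampled tree, the carriers of each mutation are separated from the other tips by an edge.

Every posterior with an exchangeable tree prior is symmetric, whatever substitution model it assumes. With the infinite-sites likelihood it is also compatible.

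**Theorem 8.** *In the coalescent case, fix $\alpha>1$, let $p$ converge, and let $\theta=N^\beta$ with $0\le\beta<1$. Let $\Pi$ be symmetric. With $\lambda$ from (4) evaluated at the limit of $p$, put*
$$\beta^*=\min\Big\{\frac12,\ \frac{3-4\lambda}{4-4\lambda}\Big\}.$$
*The following hold for each $t\in(0,1)$.*

*(a) If $\beta<\beta^*$, then $\Pi(p_S\le t)\to t$ in probability, and $\Pi(p_T\le t)\le2t+o_P(1)$.*

*(b) If $\beta>\beta^*$ and $\Pi$ is compatible, then $\Pi(p_S\le t)$ and $\Pi(p_T\le t)$ tend to one in probability.*

*Proof.* By symmetry, the law of the p-values under $\Pi$ is unchanged if, after drawing the tree, we permute the colors uniformly within each class. We condition on the data and the tree, and let $\xi$ denote this random coloring. All estimates below are uniform in the tree. The exponent $\tau$ of Proposition 2 satisfies $\tau<1/2$ if $\beta<\beta^*$, and $\tau>1/2$ if $\beta>\beta^*$.

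(a) By Proposition 2, we may assume $V+K\le N^{1/2-\eta}$ for some $\eta>0$. Put $L=3\log_2N$. By Lemma 6(a), $\bar A$ has row sums at most $L$, and so does $A$ w.h.p.

Apply Lemma 7 to $\xi$. Apply it also to a uniform arrangement $\xi'$, which is the case of one class with $V=0$. Join the two couplings through $\xi^*$, independently of $A$. Lemma 6(a,b) controls the linear terms, and we obtain
$$F_M(\xi)-F_M(\xi^*)=o_P(\sqrt N),\qquad F_M(\xi')-F_M(\xi^*)=o_P(\sqrt N)\tag{14}$$
for $M=A$ and $M=\bar A$.

Fix such an $M$ with row sums at most $L$. Then $F_M(\xi^*)=\sum_i\xi_i^*a_i$ is a martingale sum, where
$$a_i=(p-q)((M\mathbf 1)_i-2)+2\sum_{j<i}M_{ij}\xi_j^*.$$
Its increments are at most $CL$. Its variance satisfies $s_M^2\ge2p^2q^2\sum M_{ij}^2\ge cN$. Changing one color changes the predictable variation $pq\sum_ia_i^2$ by at most $CL^2$, so that variation has variance at most $CNL^4=o(N^2)$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives $F_M(\xi^*)/s_M\Rightarrow\mathcal N(0,1)$, along any sequence of such matrices.

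Take $M=\bar A$. By (14), both $F_{\bar A}(\xi)/s_{\bar A}$ and $F_{\bar A}(\xi')/s_{\bar A}$ are asymptotically standard normal. Hence $p_S=1-\Phi(F_{\bar A}(\xi)/s_{\bar A})+o(1)$ is asymptotically uniform.

For $p_T$, let $\mathcal G(z)=P(F_A(\xi')\ge z)$, so that $p_T(\xi)=E_A\mathcal G(F_A(\xi))$. By (14) and the normal limit, $\mathcal G(z)=E_A[1-\Phi(z/s_A)]+o(1)$ uniformly in $z$. The leading term has Lipschitz constant $C/\sqrt N$. Using (14) again, $E|p_T(\xi)-p_T(\xi')|\to0$.

Finally, $p_T(\xi')$ is the conditional mean of the valid p-value $\mathcal G(F_A(\xi'))$. If the event $\{p_T(\xi')\le t\}$ has probability $w$, the integral of that p-value over the event lies between $w^2/2$ and $tw$. So $w\le2t$, as in Meng (1994).

(b) Proposition 4 gives $U\ge c\varepsilon\kappa$ w.h.p. If $\lambda>1/2$, we also use $U\ge V-K$ and Proposition 2. In both cases $U\ge N^{\tau-o_P(1)}$, so $U/\sqrt N\to\infty$ in probability. By (1) and Lemma 1, $V=O_P(U)$ and $J+j_0=o_P(U)$.

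Let $\partial_h=2n_h-\sum_{i,j\in h}\bar A_{ij}$. This is the expected number of attachments leaving $h$, plus $\sum_{i\in h}(2-Ed_i)$. From (13), $U_h/n_h\le x_h^2$ and $2x_hx_{h'}\ge-x_h^2-x_{h'}^2$, we get
$$E\,\xi^{\mathsf T}\bar A\xi\ge2U-2\sum_h\partial_hx_h^2.$$

A tip in $h$ and a tip outside $h$ differ either at the mutation that founded $h$ or at a mutation that took a lineage out of $h$. By compatibility and Lemma 6(d), each such mutation contributes at most 2 to $\partial_h$. A departure from a class that survives to the end increases $K$, so at most $j_0$ such departures occur through level $j_0$. By (6) and Lemma 6(a),
$$\sum_h\partial_hx_h^2\le4+2j_0+2\sqrt{VJ}=o_P(U).$$

The linear part of $F_{\bar A}$ is at most 4 in absolute value. Thus, w.h.p. over the data, $EF_{\bar A}(\xi)\ge U$, while $EF_{\bar A}(\xi')\le0$. An exchange of two colors changes $\mu$ by at most $C$. By (P4) and Lemma 6(b), both $\mu$ and $S$ have variance at most $CN$ under either coloring. Chebyshev's inequality bounds the conditional means of $p_S$ and $p_T$ by $CN/U^2\to0$. ∎

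**Remark.** In case (a), a rule that rejects when the posterior mean or median of either p-value is below 0.05 has power tending to zero. On the same data, the haplotype test has power tending to one. For a balanced trait, $\lambda=(\alpha-1)/(\alpha+1)$, and the comparison is as follows.

| Preference | Haplotype test succeeds | Posterior p-values fail | Posterior p-values succeed (compatible $\Pi$) |
|---|---|---|---|
| $1<\alpha\le3$ | $0\le\beta<1$ | $\beta<1/2$ | $1/2<\beta<1$ |
| $3<\alpha<7$ | $0\le\beta<1$ | $\beta<(7-\alpha)/8$ | $(7-\alpha)/8<\beta<1$ |
| $\alpha>7$ | $0\le\beta<1$ | never | $0\le\beta<1$ |

## 7 Discussion and Extensions

In the setting of Theorem 5, the effective sample size for detecting association is the number of haplotypes. Estimating the tree can improve the detection boundary of the haplotype test by at most a constant factor.

The loss in Theorem 8 arises because each sampled tree resolves the classes of identical sequences at random. This adds noise of order $\sqrt N$ to the statistic. Converting to a p-value on each tree then measures the signal against that noise. Part (a) uses only symmetry, so no other exchangeable prior or substitution model avoids the loss.

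### 7.1 Possible extensions

Theorems 3, 5(a) and 8(a) also hold for finite-sites data, such as Jukes–Cantor sequences, in which each mutation event changes the sequence by a fixed Markov kernel. The data can still be generated from the skeleton and table, and members of a class still have identical sequences. Our positive results use the infinite-sites assumption.

We have not determined the best attainable power when $(\alpha-1)^2\kappa$ has a finite positive limit, or the behavior at $\beta=\beta^*$. Theorem 8 does not cover BaTS, which summarizes over trees before calibrating by permutation. Whether that order of operations attains the detection boundary remains open.

## References

Bhamidi, S., Fan, R., Fraiman, N. and Nobel, A. (2022). Community modulated recursive trees and population dependent branching processes. *Random Structures & Algorithms*; arXiv:2004.02697.

Diaconis, P. and Saloff-Coste, L. (1996). Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.* 6.

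Diaconis, P. and Shahshahani, M. (1981). Generating a random permutation with random transpositions. *Z. Wahrsch. Verw. Gebiete* 57.

Dubins, L. E. and Savage, L. J. (1965). A Tchebycheff-like inequality for stochastic processes. *Proc. Natl. Acad. Sci.* 53.

Freedman, D. A. (1965). Bernard Friedman's urn. *Ann. Math. Statist.* 36.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hudson, R. R. (2000). A new statistic for detecting genetic differentiation. *Genetics* 155.

Hudson, R. R., Boos, D. D. and Kaplan, N. L. (1992). A statistical test for detecting geographic subdivision. *Mol. Biol. Evol.* 9.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables, with applications. *Ann. Statist.* 11.

Johndrow, J. E. and Palacios, J. A. (2019). Exact limits of inference in coalescent models. *Theor. Popul. Biol.*; arXiv:1711.05724.

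Kuk, A. Y. C. and Xu, J. (2009). Relative efficiency of the fuzzy p-value approach to hypothesis testing. *Int. Stat. Rev.*

Meng, X.-L. (1994). Posterior predictive p-values. *Ann. Statist.* 22.

Parker, J., Rambaut, A. and Pybus, O. G. (2008). Correlating viral phenotypes with phylogeny: accounting for phylogenetic uncertainty. *Infect. Genet. Evol.* 8.

Pauplin, Y. (2000). Direct calculation of a tree length using a distance matrix. *J. Mol. Evol.* 51.

Slatkin, M. and Maddison, W. P. (1989). A cladistic measure of gene flow inferred from the phylogenies of alleles. *Genetics* 123.

Thompson, E. A. and Geyer, C. J. (2007). Fuzzy p-values in latent variable problems. *Biometrika* 94.

Yau, H.-T. (1991). Relative entropy and hydrodynamics of Ginzburg–Landau models. *Lett. Math. Phys.* 22.

Zhang, J., Preising, G. A., Schumer, M. and Palacios, J. A. (2023). CRP-Tree: A phylogenetic association test for binary traits. arXiv:2302.09402.

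## 8 Appendix

### 8.1 Number and sizes of the classes

*Proof of Lemma 1.* (a) Let $j=\lceil\theta\rceil$ and $M_k=\sum_{j<i\le k}m_i$. Then $EM_k=\theta\log(k/\theta)+O(\theta)$ and $\mathrm{Var}\,M_k\le2EM_k$. We have $\bar K\le j+M_N$, which gives the first claim, and $K_k\le j+M_k$.

A mutation increases $K$ unless it hits a singleton. Given $m$, a mutation at level $i>j$ does so with probability at most $(j+M_i)/i$. The expected number of these exceptions is at most
$$\sum_{i>j}\frac{E[m_i(j+M_i)]}i\le C\sum_{i>j}\frac{\theta^2\log(ei/\theta)}{i^2}\le C\theta.$$
Thus $K_k=M_k+O_P(\theta)$, which proves (a).

(b) For $k\le j_0$ we have $J_k\le j_0$. Let $k>j_0$. The birth that starts level $k$ falls in $h$ with probability at least $n_h/(\alpha k)$, and reduces the term of $h$ by the fraction $1/(n_h+1)$. It therefore multiplies $EJ$ by at most $1-1/(2\alpha k)$.

For a mutation, put $a=1+\nu_h$. If $n=n_h\ge2$, then
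$$n\Big(\frac{(a+1)^2}{n-1}-\frac{a^2}n\Big)\le6a+\frac{2a^2}n\le3n+\frac{5a^2}n.$$
The new class adds 1, and emptying a singleton only decreases $J$. So $E_*\Delta J\le4+5J/k$.

The geometric law satisfies $P(m_k>l)=\frac\theta{k-1}P(m_k=l)$. Summing over the mutations at level $k$ therefore gives
$$EJ_k\le\Big(1-\frac1{2\alpha k}\Big)EJ_{k-1}+\frac\theta{k-1}\Big(4+\frac{5EJ_k}k\Big).$$
These expectations are finite because $\nu_h\le k$. Since $k-1\ge20\alpha\theta$,
$$\Big(1-\frac1{4\alpha k}\Big)EJ_k\le\Big(1-\frac1{2\alpha k}\Big)EJ_{k-1}+\frac{8\theta}k.$$
Induction gives $EJ_k\le32\alpha_0\theta$. ∎

### 8.2 Growth of $V$

*Proof of Proposition 2.* Give color $\xi$ the weight $v(\xi)=1+u\xi/(1-\lambda)$. From (4),
$$v(q)=\frac{1+\varepsilon p}{1+\varepsilon(p^2+q^2)},\qquad v(-p)=\frac{1+\varepsilon q}{1+\varepsilon(p^2+q^2)},$$
and both lie in $[1/\alpha,\alpha]$. Put $w_h=\sum_{i\in h}v(\xi_i)$, $t_h=y_h/w_h$ and $W=\sum_hy_h^2/w_h$. Since $V/\alpha\le W\le\alpha V$, it suffices to study $W$. Let $r=(2\lambda-1)_+$. Replacing $\lambda$ by its limit changes all exponents by $o(1)$.

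Splitting a class into two parts increases $W$ by $w_1w_2(t_1-t_2)^2/(w_1+w_2)$. A mutation therefore gives $0\le\Delta W\le C$. For a birth, (2) gives
$$kE_*\Delta y_h=\lambda y_h+O(n_he_k),\qquad kE_*\Delta n_h=n_h+uy_h+O(n_he_k),$$
and so $kE_*\Delta w_h=w_h+O(n_he_k)$. With $t=y/w$ we have the identity
$$\frac{(y+\xi)^2}{w+v}-\frac{y^2}w=2t\xi-t^2v+\frac{(\xi-tv)^2}{w+v}.$$
Since $\sum_hn_h|t_h|\le C\sqrt{kW}$, it follows that
$$kE_*\Delta W=(2\lambda-1)W+\Gamma+O(e_k\sqrt{kW}),\qquad kE_*(\Delta W)^2\le C(W+K),\qquad|\Delta W|\le C.\tag{15}$$
Here $\Gamma$ comes from the last term of the identity, and $0\le\Gamma\le CK$. For every $t$, one of the two colors has $|\xi-tv(\xi)|\ge p_0$. If $e_k\le p_0/2$, both colors have probability at least $p_0/2$, and hence $\Gamma\ge2c_4K$ for a constant $c_4>0$.

**Upper bound.** Fix $\eta>0$ and put $\zeta_k=(kEe_k^2)^{1/2}$. Then $E[e_k\sqrt{kW}]\le\zeta_k(\eta EW+1/\eta)$. Also $EK_k\le C\theta\log N$. Therefore
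$$EW_{k+1}\le\Big(1+\frac{r+C\eta\zeta_k}k\Big)EW_k+\frac Ck\Big(\theta\log N+\frac{\zeta_k}\eta\Big).$$
Start from $W_{\lceil\theta\rceil}\le C\theta$ and use (5). This gives
$$EW_N\le C_\eta\,\theta\,(N/\theta)^rN^{C\eta}\log^2N.$$
As $\eta$ is arbitrary, Markov's inequality and Lemma 1(a) prove the upper bound.

**Lower bound.** Let $\lambda>1/2$ and fix $0<\eta<\tau-\beta$. Put $j=\lceil\theta N^\eta\rceil$ and $a=c_4K_j$. By Lemma 1(a), $a/\theta\to\infty$ in probability. From the end of level $j$ onward, let $\Psi=a+W$. Mutations do not decrease $\Psi$.

Consider a birth with $e_k\le p_0/2$, so that $\Gamma\ge a+c_4K$. We use (15) and the inequality $(1+z)^{-1}\le1-z+2z^2$ for $z\ge-1/2$. For large $a$,
$$k\Big(1-E_*\frac\Psi{\Psi+\Delta W}\Big)\ge\frac{rW+a+c_4K-Ce_k\sqrt{kW}}\Psi-\frac{C(W+K)}{\Psi^2}\ge r-\frac{C(1+e_k\sqrt k)}{\sqrt a}.$$
For every other birth, $\Psi/(\Psi+\Delta W)\le2$. In all cases $E_*[\Psi/(\Psi+\Delta W)]\le e^{-\phi_k}$, where
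$$\phi_k=\frac rk-\frac{C(1+e_k\sqrt k)}{k\sqrt a}-2\cdot\mathbf 1\{e_k>p_0/2\}$$
is known before the birth. Hence $\Psi^{-1}\exp(\sum\phi_k)$, with the sum over the births made so far, is a nonnegative supermartingale. Markov's inequality, (5) and $a\to\infty$ give
$$\log\Psi_N\ge\log a+r\log(N/j)-o_P(\log N)\ge(\tau-\eta-o_P(1))\log N.$$
Since $a\le N^{\beta+o_P(1)}$ and $\beta<\tau-\eta$, the same bound holds for $\log W_N$. As $\eta$ can be taken arbitrarily small, the proof is complete. ∎
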